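# On the Existence of Nash Equilibria in Generalized Games with Closed Incomplete Preferences and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a generalized game with any set of players, compact convex finite dimensional strategy sets, and continuous constraints with nonempty closed convex values. We prove that it has a Nash equilibrium whenever the preferences are preorders with closed graph that satisfy one ordinal convexity axiom, the ray condition. The preferences may be incomplete, their strict parts need not be lower semicontinuous, and they need not admit any quasiconvex scalarization. For convex preorders the theorem extends to locally convex spaces, provided each player has a metrizable strategy set or a $G_\delta$ preference graph. This proviso cannot be omitted. Applications are given to games with vector losses, competitive equilibria and vector optimization.

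*Keywords:* Generalized games, Nash equilibria, incomplete preferences, Pareto minimal points, star-shaped sets, vector optimization.

## 1. Introduction

A generalized game $(X_i,\alpha_i,f_i)_{i\in I}$ assigns to each player $i$ a strategy set $X_i$, a set-valued constraint $\alpha_i:X\to X_i$ and a loss $f_i:X\to\mathbb R$, where $X:=\prod_{i\in I}X_i$. We write $(x^i,y_i)$ for the profile obtained from $x$ when player $i$ switches to $y_i$. By the theorem of Debreu and Arrow–Debreu [7, 1], a game with finitely many players has an equilibrium if, for each $i$,

i) $X_i$ is a nonempty compact convex subset of a Euclidean space,

ii) $\alpha_i$ is continuous with nonempty closed convex values,

iii) $f_i$ is continuous, and quasiconvex in the $i$-th argument.

A player with several objectives cannot compare every two strategies. For such incomplete preferences there are two notions of continuity: the strict preference may be open, or the weak preference may be closed. Schmeidler [15] showed that a nontrivial preorder on a connected space with both properties is complete. The two notions therefore lead to different theories.

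The open case is well understood. The theorems of Shafer and Sonnenschein [16], Gale and Mas-Colell [11] and their successors [5, 20, 14, 6] assume that strict improvements persist, in some sense, under small changes of the profile, or that a convex majorant with this property is available.

Pareto orders and expected multi-utility preferences [8] belong to the closed case, where improvements need not persist. For instance, a player who chooses $x_1\in[0,1]$ and has the two losses $x_1$ and $-x_1x_2$, with $x_2\in[0,1]$, can improve exactly when $x_2=0$ and $x_1>0$. Even the maximum theorem fails here, as discussed by Gorno and Rivello [13].

The usual way to obtain equilibria in the closed case is to pass to a scalar game, as in Shapley [17], Aumann [2] and Bade [3]. Tinh [18, Theorem 3.3] treats countably many players with finite dimensional strategy sets and convex losses in a topological vector space $Y$ ordered by a cone $C$. He assumes

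$(*)$ $\quad C\setminus\{0\}\subset\operatorname{int}K$ for some convex cone $K\subsetneq Y$ with nonempty interior.

By separation, this again provides a strictly positive linear functional.

Our aim is an existence theorem for closed preferences that uses no representation by functions. Write $u\preceq v$ when $u$ is at least as good as $v$. Our axiom is the *ray condition*:

(R) if $v=(1-t)u+tw$ with $0<t<1$, and $u\preceq v$, then $v\preceq w$.

Thus a loss that has weakly risen along a ray continues to rise weakly. For a real function, (R) is semistrict quasiconvexity, which is the assumption that Arrow and Debreu make about consumers. The condition is also inherited by arbitrary intersections of preorders. We obtain the following results.

a) Under i) and ii), closedness and (R) suffice for the existence of an equilibrium, for any set of players. The same holds for convex preorders in locally convex spaces, if each player has a metrizable strategy set or a $G_\delta$ preference graph (Theorem 3.2).

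b) In Tinh's theorem the set of players can be arbitrary, and $(*)$ can be weakened to $C\cap(-\operatorname{cl}C)\subset -C$. Every closed cone satisfies this condition. For metrizable $Y$ it is also necessary (Corollary 3.10).

c) The Arrow–Debreu theorem for exchange economies with strictly positive endowments holds for closed, convex, nonsatiated preorders satisfying (R), without completeness (Corollary 3.12).

The key observation concerns the strategies that are *not weakly worse* than the current one. They form an open set, which in general is not convex. By transitivity and (R), however, this set is star-shaped about every strict improvement. Contractibility alone does not give selections over general infinite dimensional domains (Uspenskij [19]), so the proof works with the star centers directly.

Section 2 collects facts on preorders and star-shaped sets. Section 3 contains the existence theorem, its applications, and examples that delimit it.

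## 2. Preliminaries

All compact convex sets lie in real locally convex Hausdorff spaces. We denote the graph of a set-valued map $H$ by $\operatorname{gr}H$ and the closed convex hull by $\overline{\operatorname{co}}$. Set-valued maps may have empty values. A set-valued map between compact Hausdorff spaces has closed graph if and only if it is upper semicontinuous with closed values. It is *continuous* if it is upper and lower semicontinuous.

**Proposition 2.1** (Fan [9], Glicksberg [12]). *Let $X=\prod_{i\in I}X_i$ be a product of nonempty compact convex sets, and let each $\Phi_i:X\to X_i$ have closed graph and nonempty convex values. Then some $x\in X$ satisfies $x_i\in\Phi_i(x)$ for all $i$.*

**Lemma 2.2.** *Let $X$ be compact Hausdorff and $Q$ compact convex. If $H:X\to Q$ has closed graph, then so does $L(x):=\overline{\operatorname{co}}\,H(x)$.*

*Proof.* If $H(x)=\emptyset$, then $H$ is empty near $x$. Otherwise let $y\notin L(x)$, and take a closed convex neighborhood $V$ of $0$ with $y\notin L(x)+V$. For $x'$ near $x$, the closed convex set $L(x)+V$ contains $H(x')$, hence $L(x')$. Its complement is a neighborhood of $y$. ∎

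A *preorder* $\preceq$ on a convex set $Q$ is a reflexive and transitive relation. We write $u\prec v$ if $u\preceq v$ and $v\not\preceq u$. A point $a\in A\subset Q$ is *minimal* in $A$ if no $u\in A$ satisfies $u\prec a$. The preorder is *convex* if all the sets $\{u\mid u\preceq a\}$ are convex.

A function $f:Q\to\mathbb R$ is *semistrictly quasiconvex* if, whenever $v=(1-t)u+tw$ with $0<t<1$,
$$f(v)<\max\{f(u),f(w)\}\quad\text{or}\quad f(u)=f(v)=f(w).$$
Let $C$ be a convex cone in a vector space $Y$, with $0\in C$. A map $f:Q\to Y$ is *$C$-convex* if $(1-t)f(u)+tf(w)-f(v)\in C$ for all such $u,v,w,t$.

**Lemma 2.3.**

i) *For $f:Q\to\mathbb R$, the preorder $f(u)\le f(v)$ satisfies* (R) *if and only if $f$ is semistrictly quasiconvex. It is then convex.*

ii) *If $f$ is $C$-convex, the preorder $f(v)-f(u)\in C$ is convex and satisfies* (R).

iii) *Convexity and* (R) *are preserved by arbitrary intersections of preorders.*

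*Proof.* i) If $f$ is semistrictly quasiconvex and $f(u)\le f(v)$, either alternative gives $f(v)\le f(w)$. Conversely, assume (R) and, by symmetry, $f(w)\le f(u)$. If $f(v)\ge f(u)$, then $f(v)\le f(w)$, so the three values coincide.

ii) Condition (R) follows from
$$t\,(f(w)-f(v))=\big[(1-t)f(u)+tf(w)-f(v)\big]+(1-t)(f(v)-f(u)).$$

The convexity assertions and iii) follow directly from the definitions. ∎

The next example shows that preorders satisfying (R) cannot always be scalarized.

*Example 2.4.* Let $Q$ be a tetrahedron with vertices $e_k$, $k\in\mathbb Z/4\mathbb Z$. Put $m_k:=\frac12(e_{k+1}+e_{k+2})$ and $S_k:=[e_k,m_k]$. These four segments are pairwise disjoint, and the line through $S_k$ meets $Q$ only in $S_k$. Let $u\preceq v$ if $u=v$, or if $v\in S_k$ and $u\in[e_k,v]$ for some $k$.

This preorder is closed, convex and satisfies (R). Suppose that a quasiconvex function $g$ satisfied $g(u)<g(v)$ whenever $u\prec v$. Then
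$$g(e_k)<g(m_k)\le\max\{g(e_{k+1}),g(e_{k+2})\}\quad\text{for all }k,$$
which fails at a vertex where $g(e_k)$ is largest.

The *kernel* of a set $S$ is $\ker S:=\{c\in S\mid [c,y]\subset S\text{ for all }y\in S\}$.

**Lemma 2.5.**

i) *The set $\ker S$ is convex. If $T\subset S$ and $K\subset\ker S$ are convex, then $\operatorname{co}(T\cup K)\subset S$.*

ii) *Let $Q$ be compact convex, $S$ open in $Q$ and $W$ closed in $Q$, with $W\cap S\subset\ker S$. Assume that $Q$ is finite dimensional or $W$ is convex. Then $\overline{\operatorname{co}}\,K\subset\ker S$ for every compact $K\subset W\cap S$.*

*Proof.* i) This is classical. Let $c,c'\in\ker S$ and $y\in S$. Each point of $\operatorname{co}\{c,c',y\}$ lies on a segment from $c$ to a point of $[c',y]\subset S$, so it lies in $S$. Hence $[c,c']\subset\ker S$. For nonempty $T$ and $K$, the set $\operatorname{co}(T\cup K)$ is the union of the segments joining them.

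ii) In finite dimensions $\operatorname{co}K$ is compact, and i) applies. If $W$ is convex, cover $K$ by finitely many compact convex relative neighborhoods $V_1,\dots,V_r\subset S$. The sets $V_j\cap W$ are compact convex subsets of $\ker S$. The convex hull of their union is compact, contains $K$ and lies in $\ker S$. ∎

**Lemma 2.6.** *Let $\preceq$ be a preorder on $Q$ satisfying* (R), *let $a\in Q$, and put $N(a):=\{y\in Q\mid a\not\preceq y\}$. Then every $c\prec a$ belongs to $\ker N(a)$.*

*Proof.* Clearly $c\in N(a)$. Let $y\in N(a)$ and $v=(1-t)c+ty$ with $0<t<1$. Suppose that $a\preceq v$. Then $c\preceq v$ by transitivity, and (R) gives $v\preceq y$. Hence $a\preceq y$, a contradiction. ∎

## 3. Nash Equilibria under Closed Incomplete Preferences and Applications

Let $I$ be an arbitrary set of players. We assume throughout that

(H) each $X_i$ is nonempty, compact and convex, and each $\alpha_i:X\to X_i$ is continuous with nonempty closed convex values.

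At every profile $x\in X$, player $i$ ranks $X_i$ by a preorder $\preceq^i_x$. The *preference graph* of this player is
$$\Gamma_i:=\{(x,u,v)\in X\times X_i\times X_i\mid u\preceq^i_x v\}.$$

**Definition 3.1.** *A point $\bar x\in X$ is a Nash equilibrium if, for every $i\in I$, the strategy $\bar x_i$ belongs to $\alpha_i(\bar x)$ and is minimal in this set for $\preceq^i_{\bar x}$.*

For preorders induced by vector losses, this is the Pareto notion of [18, Definition 3.2].

**Theorem 3.2.** *Assume* (H) *and, for each $i\in I$,*

i) *$\Gamma_i$ is closed and every $\preceq^i_x$ satisfies* (R),

ii) *$X_i$ is finite dimensional, or every $\preceq^i_x$ is convex,*

iii) *$X_i$ is metrizable, or $\Gamma_i$ is a $G_\delta$ set.*

*Then the game has a Nash equilibrium. In particular,* (H) *and* i) *suffice when all strategy sets are finite dimensional.*

We derive this from a statement about set-valued maps.

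**Theorem 3.3.** *Assume* (H). *For each $i\in I$, let $N_i:X\to X_i$ have open graph, let $W_i:X\to X_i$ have closed graph, and put $P_i(x):=W_i(x)\cap N_i(x)$. Suppose that*

i) *$x_i\notin N_i(x)$ and $P_i(x)\subset\ker N_i(x)$ for all $x\in X$,*

ii) *$X_i$ is finite dimensional, or $W_i$ has convex values,*

iii) *$X_i$ is metrizable, or $\operatorname{gr}N_i$ is an $F_\sigma$ set.*

*Then there is $\bar x\in X$ with $\bar x_i\in\alpha_i(\bar x)$ and $\alpha_i(\bar x)\cap P_i(\bar x)=\emptyset$ for all $i\in I$.*

The choice $W_i\equiv X_i$ gives the convex-valued case of the theorem of Shafer and Sonnenschein [16]. Thus Theorem 3.3 also allows players with open and with closed preferences in the same game.

The proof uses five lemmas, in which the hypotheses of Theorem 3.3 are in force. We write $\pi$ for the projection $X\times X_i\to X$. Call a closed set $B\subset X$ *$i$-admissible* if there is a map $T:B\to X_i$ with closed graph and nonempty convex values such that
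$$T(x)\subset\alpha_i(x)\cap N_i(x)\qquad(x\in B).$$
We say that $T$ *witnesses* admissibility, and we set $T(x)=\emptyset$ outside $B$. The empty set is admissible.

**Lemma 3.4.** *If $B$ is $i$-admissible and $G\subset\operatorname{gr}(\alpha_i\cap P_i)$ is compact, then $B\cup\pi(G)$ is $i$-admissible.*

*Proof.* Let $T$ be a witness for $B$, and let $G(x)$ be the section of $G$ at $x$. Put
$$T'(x):=\overline{\operatorname{co}}\,\big(T(x)\cup G(x)\big)=\operatorname{co}\big(T(x)\cup\overline{\operatorname{co}}\,G(x)\big).$$
The equality holds because the convex hull of two compact convex sets is compact. The map $T'$ has closed graph by Lemma 2.2, it is nonempty on $B\cup\pi(G)$, and $T'(x)\subset\alpha_i(x)$. By Lemma 2.5 ii), $\overline{\operatorname{co}}\,G(x)\subset\ker N_i(x)$. Hence $T'(x)\subset N_i(x)$ by Lemma 2.5 i). ∎

**Lemma 3.5.** *Every $i$-admissible set $B$ lies in the interior of an $i$-admissible set.*

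*Proof.* Let $T$ be a witness for $B$. It is upper semicontinuous with compact values, and $\operatorname{gr}N_i$ is open. So for each $z\in X$ there are an open neighborhood $O_z$ of $z$ and a closed convex neighborhood $V_z$ of $0$ such that
$$T(x)\subset T(z)+V_z,\qquad \big(T(z)+2V_z\big)\cap X_i\subset N_i(x)\qquad(x\in O_z).\tag{1}$$
For $z\notin B$ one can take $O_z=X\setminus B$.

Choose a finite subcover $O_{z_1},\dots,O_{z_r}$ and put $V:=\bigcap_kV_{z_k}$. By the Lebesgue covering lemma for compact Hausdorff spaces, there is a symmetric neighborhood $\Delta$ of the diagonal of $X\times X$ such that each section $\Delta[x]$ lies in some $O_{z_k}$.

For $b\in B$ pick $c_b\in T(b)\subset\alpha_i(b)$. Since $\alpha_i$ is lower semicontinuous, $b$ has a closed neighborhood $U_b\subset\Delta[b]$ on which $\alpha_i(x)\cap(c_b+V)\ne\emptyset$. Take a finite set $B_*\subset B$ such that the interiors of the sets $U_b$, $b\in B_*$, cover $B$. Define
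$$B':=\bigcup_{b\in B_*}U_b,\qquad T'(x):=\overline{\operatorname{co}}\bigcup_{b\in B_*,\ x\in U_b}\big(\alpha_i(x)\cap(c_b+V)\big).$$
By Lemma 2.2, $T'$ has closed graph. Its values on $B'$ are nonempty convex subsets of $\alpha_i(x)$.

Fix $x\in B'$ and choose $z\in\{z_1,\dots,z_r\}$ with $\Delta[x]\subset O_z$. If $x\in U_b$, then $b\in\Delta[x]\subset O_z$, so $c_b+V\subset T(z)+2V_z$ by (1). The last set is closed and convex, so it contains $T'(x)$. Since $x\in O_z$, (1) gives $T'(x)\subset N_i(x)$. ∎

For each $i$, fix an $i$-admissible set $B_i^0$. The choice $B_i^0=\emptyset$ suffices for Theorem 3.3, and other choices will be used in Corollary 3.13. Let $\mathcal F_i$ be the family of closed sets
$$\{x\in X\setminus\operatorname{int}B\mid x_i\in\alpha_i(x)\},\qquad B\text{ is }i\text{-admissible},\quad B_i^0\subset\operatorname{int}B.$$
This family is nonempty by Lemma 3.5.

Call a closed set $E\subset X$ *$i$-removable* if every $F\in\mathcal F_i$ contains some $F'\in\mathcal F_i$ disjoint from $E$. Lemmas 3.4 and 3.5 show that
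$$\pi(G)\text{ is }i\text{-removable for every compact }G\subset\operatorname{gr}(\alpha_i\cap P_i).\tag{2}$$

For $J\subset I$, a *$J$-cell* is a family $p=(F_j)_{j\in s}$, where $s\subset J$ is finite and $F_j\in\mathcal F_j$. We call $s$ its support and put $[p]:=\bigcap_{j\in s}F_j$, with $[p]=X$ if $s=\emptyset$. A closed set is *$J$-large* if it meets $[p]$ for every $J$-cell $p$.

A $J$-large set is nonempty, and it is $J'$-large for every $J'\subset J$. By compactness, a downward directed intersection of $J$-large sets is $J$-large.

**Lemma 3.6.** *The set $X$ is $I$-large.*

*Proof.* Let $p=(F_j)_{j\in s}$ be a cell, where $F_j$ is defined by an admissible set $B_j$ with witness $T_j$. For $j\in s$, let $\Phi_j=T_j$ on $\operatorname{int}B_j$ and $\Phi_j=\alpha_j$ elsewhere. Its graph is closed, being the union of $\operatorname{gr}T_j$ and the part of $\operatorname{gr}\alpha_j$ over $X\setminus\operatorname{int}B_j$. For $j\notin s$, let $\Phi_j=\alpha_j$.

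Take $x$ as in Proposition 2.1. For $j\in s$ we have $x_j\notin N_j(x)$, so $x\notin\operatorname{int}B_j$. Hence $x\in[p]$. ∎

The next two lemmas handle an arbitrary set of players. They adapt two standard devices: Wallman's maximal filters of closed sets, and the Rasiowa–Sikorski construction for meeting countably many requirements.

Let $\mathcal L$ be a family of closed sets that is stable under finite intersections. By an *ultrafilter* of $\mathcal L$ we mean a maximal subfamily $\mathcal U$ with the finite intersection property. Such a family is stable under finite intersections. A member of $\mathcal L$ belongs to $\mathcal U$ exactly when it meets every member of $\mathcal U$.

**Lemma 3.7.** *For each $i$ there is a countable family $\mathcal E_i$ of closed subsets of $X$ with the following property. If $\mathcal L\supset\mathcal E_i$ is as above, and $\mathcal U$ is an ultrafilter of $\mathcal L$ with no $i$-removable member, then $\alpha_i(x)\cap P_i(x)=\emptyset$ for all $x\in\bigcap\mathcal U$.*

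*Proof.* Suppose first that $\operatorname{gr}N_i$ is $F_\sigma$. Then $\operatorname{gr}(\alpha_i\cap P_i)=\bigcup_nG_n$ with $G_n$ compact. Take $\mathcal E_i:=\{\pi(G_n)\}_n$. If $\pi(G_n)$ met $\bigcap\mathcal U$, it would belong to $\mathcal U$, contrary to (2).

Now let $X_i$ be metrizable. Choose a countable family $\mathcal Z$ of compact subsets of $X_i$ that contains a neighborhood base at each point. Let $\mathcal E_i$ consist of the sets
$$E_Z:=\{x\mid Z\not\subset N_i(x)\},\qquad H_Z:=\{x\mid Z\cap\alpha_i(x)\cap W_i(x)\neq\emptyset\}\qquad(Z\in\mathcal Z).$$
They are projections of compact sets, hence closed.

Suppose that $x\in\bigcap\mathcal U$ and $c\in\alpha_i(x)\cap P_i(x)$. Choose $Z\in\mathcal Z$ with $c\in Z\subset N_i(x)$. Since $x\in H_Z$, we have $H_Z\in\mathcal U$. Since $x\notin E_Z$, we have $E_Z\notin\mathcal U$, so some $E\in\mathcal U$ is disjoint from $E_Z$. Then $E\times Z\subset\operatorname{gr}N_i$, and
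$$G:=(E\times Z)\cap\operatorname{gr}\alpha_i\cap\operatorname{gr}W_i$$
is a compact subset of $\operatorname{gr}(\alpha_i\cap P_i)$. But $\pi(G)=E\cap H_Z\in\mathcal U$, contrary to (2). ∎

Call $x\in X$ *good for $i$* if it lies in a member of $\mathcal F_i$ and $\alpha_i(x)\cap P_i(x)=\emptyset$.

**Lemma 3.8.** *Let $J\neq\emptyset$ and let $D$ be $J$-large. Then there are a nonempty countable set $M\subset J$ and a $(J\setminus M)$-large set $D'\subset D$ whose points are good for every $i\in M$.*

*Proof.* We construct $J$-cells $p_0,p_1,\dots$ with increasing supports $s_n$ and decreasing sets $[p_n]$. Let $p_0$ be any $J$-cell with nonempty support.

Given $p_0,\dots,p_n$, let $\mathcal L_n$ be the countable family of finite intersections of $D$, the sets $[p_0],\dots,[p_n]$, and members of $\bigcup_{i\in s_n}\mathcal E_i$. At stage $n$ we treat one pair $(E,i)\in\mathcal L_n\times s_n$, and obtain $p_{n+1}$ from $p_n$ as follows.

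- If $E$ is $i$-removable, replace the $i$-th component by a member of $\mathcal F_i$ that is contained in it and misses $E$.
- If $E$ is not $(J\setminus s_n)$-large, append a $(J\setminus s_n)$-cell $q$ with $[q]\cap E=\emptyset$.

Put $M:=\bigcup_ns_n$ and $\mathcal L:=\bigcup_n\mathcal L_n$. The sets $\mathcal L_n\times s_n$ are countable and increasing. By a diagonal enumeration, we can arrange that every pair in $\mathcal L\times M$ is treated at some stage.

Since $D$ is $J$-large, the sets $D,[p_0],[p_1],\dots$ have the finite intersection property. Extend them to an ultrafilter $\mathcal U$ of $\mathcal L$, and put $D':=\bigcap\mathcal U$.

Every $E\in\mathcal U$ meets every $[p_n]$. By the second rule, $E$ is therefore $(J\setminus s_n)$-large for some $n$, hence $(J\setminus M)$-large. It follows that $D'$ is $(J\setminus M)$-large.

By the first rule, no member of $\mathcal U$ is $i$-removable for any $i\in M$. Lemma 3.7 gives $\alpha_i(x)\cap P_i(x)=\emptyset$ for $x\in D'$ and $i\in M$. Finally, if $i\in s_n$, then $D'\subset[p_n]$ lies in a member of $\mathcal F_i$. ∎

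*Proof of Theorem 3.3.* Consider the pairs $(J,D)$ such that $D$ is $J$-large and its points are good for every $i\in I\setminus J$. By Lemma 3.6, $(I,X)$ is such a pair. Order the pairs by inclusion in both entries. The entrywise intersection of a nonempty chain is again such a pair, so Zorn's lemma gives a minimal pair $(J,D)$.

If $J\ne\emptyset$, Lemma 3.8 yields the smaller pair $(J\setminus M,D')$. Hence $J=\emptyset$. The set $D$ is nonempty, and each of its points is good for all players. ∎

*Proof of Theorem 3.2.* Put
$$W_i(x):=\{y\in X_i\mid y\preceq^i_xx_i\},\qquad N_i(x):=\{y\in X_i\mid x_i\not\preceq^i_xy\}.$$
Since $\Gamma_i$ is closed, $W_i$ has closed graph and $N_i$ has open graph. The latter graph is $F_\sigma$ if $\Gamma_i$ is $G_\delta$, and $W_i$ has convex values if the preorders are convex.

The set $P_i(x)$ consists of the strategies strictly better than $x_i$. Reflexivity and Lemma 2.6 give hypothesis i) of Theorem 3.3. The point supplied by that theorem is a Nash equilibrium. ∎

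*Remark 3.9.* The equilibrium constructed above lies in a member of each $\mathcal F_i$. Hence it lies outside all the prescribed admissible sets $B_i^0$.

We turn to applications. Let $Y$ be any real topological vector space, and let $C\ni0$ be a convex cone in $Y$. Following [18], a map $f:X\to Y$ is *$C$-continuous* if, for each $x$ and each neighborhood $V$ of $0$,
$$f(x')\in(f(x)+V+C)\cap(f(x)+V-C)\quad\text{for all $x'$ near $x$}.$$
A loss $f_i:X\to Y$ induces the preorders $u\preceq^i_xv\iff f_i(x^i,v)-f_i(x^i,u)\in C$.

**Corollary 3.10.** *Assume* (H), *and let each $f_i:X\to Y$ be $C$-continuous, and $C$-convex in the $i$-th argument. Suppose that $Y$ is metrizable or that every $X_i$ is metrizable. If*
$$C\cap(-\operatorname{cl}C)\subset-C,\tag{A}$$
*then the game has a Nash equilibrium.*

*Conversely, if $Y$ is metrizable and* (A) *fails, then some such game with two players and $\alpha_i\equiv X_i=[0,1]$ has no Nash equilibrium.*

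*Proof.* Put $K:=\operatorname{cl}C$ and $h(x,u,v):=f_i(x^i,v)-f_i(x^i,u)$. The preorders with graph $h^{-1}(K)$ are convex and satisfy (R), by Lemma 2.3. The map $h$ is $K$-continuous.

The set $Y\setminus K$ is open and stable under subtracting elements of $K$. Its preimage under $h$ is therefore open, so $h^{-1}(K)$ is closed. Likewise, $h^{-1}(K+V)$ is open for every open $V$. If $Y$ has a countable base $(V_n)$ of open neighborhoods of $0$, then $h^{-1}(K)=\bigcap_nh^{-1}(K+V_n)$ is $G_\delta$.

Theorem 3.2 thus gives an equilibrium $\bar x$ for the cone $K$. Let $y\in\alpha_i(\bar x)$ and suppose that $d:=f_i(\bar x)-f_i(\bar x^i,y)\in C$. Minimality gives $-d\in K$, and then $-d\in C$ by (A). So $\bar x$ is an equilibrium for $C$.

For the converse, put $C':=C\setminus(-C)$. This set is convex, is stable under positive multiples, and satisfies $C+C'\subset C'$. Choose $c\in C'$ and $c_n\in C$ with $c_n\to-c$. Define $v(0):=c$ and $v(1/n):=-(c_n+c/n)$, and interpolate affinely between consecutive points $1/n$. Then $v:[0,1]\to Y$ is continuous, and $v(t)\in-C'$ for $t>0$. Put
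$$f_1(x):=x_1v(x_2),\qquad f_2(x):=(x_1+x_2-1)^2c.$$
The only minimal reply of player 2 is $x_2=1-x_1$. The only minimal reply of player 1 is $0$ if $x_2=0$, and $1$ if $x_2>0$. These requirements are incompatible. ∎

Condition $(*)$ implies (A), since $\operatorname{int}K+\operatorname{cl}K=\operatorname{int}K$ does not contain $0$ for the cone $K$ in $(*)$. Every closed cone also satisfies (A). An example is the positive cone of $L^p[0,1]$, $0\le p<1$, a space with no nonzero continuous linear functional.

In finite dimensions, (A) corresponds to Aumann's Archimedean axiom [2]. The counterexample above is in the spirit of Fishburn's lexicographic game [10].

**Corollary 3.11.** *Assume* (H). *Let each player $i$ have a family of continuous real losses on $X$, all semistrictly quasiconvex in the $i$-th argument, and rank strategies by their Pareto order. If, for each $i$, the family is countable or $X_i$ is metrizable, then a Nash equilibrium exists.*

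*Proof.* Each loss defines a closed $G_\delta$ graph, and $\Gamma_i$ is the intersection of these graphs. Apply Lemma 2.3 and Theorem 3.2. ∎

In the next result, $u\prec_iv$ still means that $u$ is strictly better than $v$.

**Corollary 3.12.** *Consider $n$ consumers with endowments $e_i\in\operatorname{int}\mathbb R^l_+$ and closed convex preorders $\preceq_i$ on $\mathbb R^l_+$ satisfying* (R). *Assume that no $\preceq_i$ has a minimal point in $\mathbb R^l_+$. Then there are a price $p$ in the unit simplex and bundles $x_1,\dots,x_n$ such that $x_i$ is minimal in $\{y\in\mathbb R^l_+\mid p\cdot y\le p\cdot e_i\}$, $p\cdot x_i=p\cdot e_i$, and $\sum_ix_i\le\sum_ie_i$.*

*Proof.* Take $m$ larger than every coordinate of $\sum_ie_i$. Let consumer $i$ choose in $[0,m]^l$ subject to the budget constraint, which is continuous because $p\cdot e_i>0$. As in [1], add a player who chooses $p$ to maximize $p\cdot z$, where $z:=\sum_i(x_i-e_i)$.

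Theorem 3.2 gives an equilibrium. There $q\cdot z\le p\cdot z\le0$ for every $q$ in the simplex. So $z\le0$, and all coordinates of $x_i$ are less than $m$.

Let $y\prec_ix_i$, and let $v$ lie strictly between $x_i$ and $y$. Convexity gives $v\preceq_ix_i$. If also $x_i\preceq_iv$, then (R) would give $x_i\preceq_iv\preceq_iy$. Hence $v\prec_ix_i$.

If $y$ were affordable, or if $p\cdot x_i<p\cdot e_i$, such a point $v$ close to $x_i$ would be feasible in the truncated game. This is impossible. Since some $y\prec_ix_i$ exists by assumption, both remaining assertions follow. ∎

In vector optimization we obtain an ordinal counterpart of Benoist's connectedness theorem [4], which concerns finitely many semistrictly quasiconvex criteria.

**Corollary 3.13.** *Let $\preceq$ be a closed convex preorder satisfying* (R) *on a nonempty metrizable compact convex set $Q$. Then the set of minimal points is nonempty and connected.*

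*Proof.* Nonemptiness is the one-player case of Theorem 3.2. Suppose that the minimal set is the union of disjoint nonempty relatively closed sets $A$ and $A'$. For a compatible metric $d$, the function $g:=d(\cdot,A)-d(\cdot,A')$ is negative on $A$ and positive on $A'$.

Pick $a\in A$ and $a'\in A'$. The set $\{u\mid u\preceq a\}$ is convex and consists of minimal points, so it lies in $A$. Hence $x\not\preceq a$ whenever $g(x)\ge0$. Similarly, $x\not\preceq a'$ whenever $g(x)\le0$.

Let player 1 choose $x\in Q$ according to $\preceq$, and let player 2 choose $t\in[0,1]$ with loss $t\,g(x)$. Neither player is constrained. The set
$$B_1^0:=\big(\{g\ge0\}\times\{0\}\big)\cup\big(\{g\le0\}\times\{1\}\big)$$
is $1$-admissible, with witness $\{a\}$ on the first part and $\{a'\}$ on the second. Every equilibrium has either $g(x)>0$ and $t=0$, or $g(x)<0$ and $t=1$. So all equilibria lie in $B_1^0$, contrary to Remark 3.9. ∎

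We finish with three examples on the hypotheses.

*Example 3.14 (strict convexity cannot replace* (R)*).* Let $X_1=X_2=[0,1]$, without constraints. Player 2 has loss $(x_1-x_2)^2$. For $z=x_2$, put $J(z):=[z,\frac12]$ if $z<\frac12$, and $J(z):=[0,z]$ otherwise. Player 1 has $u\preceq_zv$ if $u=v$, or if $v=z$ and $u\in J(z)$.

These relations are partial orders with jointly closed graph. They are strictly convex: every proper mixture of two distinct points that are at least as good as $v$ is strictly better than $v$. An equilibrium would require $x_1=z$, but $z$ is never minimal for $\preceq_z$.

*Example 3.15 (no larger class of continuous criteria works in Corollary 3.11).* Let $f$ be continuous and not semistrictly quasiconvex. By Lemma 2.3, after restricting $f$ to a segment identified with $[0,1]$, there is $v\in(0,1)$ with $f(0)\le f(v)$ and $f(1)<f(v)$. The largest maximizer $m$ of $f$ then lies in $(0,1)$.

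Player 1 chooses $t\in[0,1]$ and player 2 chooses $\tau\in[-1,1]$. Player 2 is unconstrained and has loss $\tau(t-m)$. Player 1 has the constraint $\max\{\tau,0\}\le t\le\min\{1+\tau,1\}$ and the two losses $f(t)$ and $\max\{-\tau,0\}\,t$. All losses except $f$ are linear in the player's own variable.

At an equilibrium, $t<m$ would force $\tau=1$ and hence $t=1$. Likewise, $t>m$ would force $\tau=-1$ and hence $t=0$. Finally, $t=m$ is dominated by $0$ if $\tau<0$, and by $1$ if $\tau\ge0$. So there is no equilibrium.

*Example 3.16 (hypothesis* iii) *of Theorem 3.2 cannot be omitted).* Let $S$ be the set of finite binary strings and let $\Sigma:=\{0,1\}^{\mathbb N}$. Write $\sigma|n$ for the initial segment of $\sigma\in\Sigma$ of length $n$. Let $a:\Sigma\to\{0,1\}$ be the indicator of a countable dense set, and put $\omega_n(r):=\min\{1,\,n\max\{\frac12-r,0\}\}$.

Player 1 chooses $(y,s)\in[0,1]^S\times[0,1]^\Sigma$ subject to
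$$s_\sigma\ge\omega_n(t_\sigma)\,|y_{\sigma|n}-a(\sigma)|\qquad\text{for all }\sigma\in\Sigma,\ n\ge1,\tag{3}$$
where $t\in[0,1]^\Sigma$ is the strategy of player 2. The preorder of player 1 is $(y,s)\preceq(y',s')$ if $y=y'$ and $s\le s'$. Player 2 is indifferent and is constrained to choose $t=s$. Both preorders are closed, convex and satisfy (R).

The constraint (3) has closed graph and nonempty convex values. To check lower semicontinuity, let $(y,s)$ be feasible at $t$. Fix finite sets $S_0\subset S$ and $\Sigma_0\subset\Sigma$, and $\varepsilon>0$. Choose $n_0$ larger than the lengths of the strings in $S_0$, and such that the strings $\sigma|n_0$, $\sigma\in\Sigma_0$, are distinct.

Modify $y$ to $y'$ by setting $y'_{\sigma|n}:=a(\sigma)$ for $\sigma\in\Sigma_0$ and $n\ge n_0$. Put $s'_\sigma:=\min\{1,s_\sigma+\varepsilon\}$ on $\Sigma_0$, and $s'_\sigma:=1$ elsewhere. Then $(y',s')$ is within $\varepsilon$ of $(y,s)$ in the chosen coordinates. It is feasible at every $t'$ with $|t'_\sigma-t_\sigma|<\varepsilon/n_0$ for $\sigma\in\Sigma_0$. Thus (H) holds.

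At an equilibrium we would have
$$s_\sigma=\sup_n\ \omega_n(s_\sigma)\,|y_{\sigma|n}-a(\sigma)|\qquad(\sigma\in\Sigma).$$
If $s_\sigma\ge\frac12$, the right side vanishes. So $s_\sigma<\frac12$, and hence $|y_{\sigma|n}-a(\sigma)|<\frac12$ for all large $n$. Therefore
$$\{\sigma\mid a(\sigma)=0\}=\bigcup_k\bigcap_{n\ge k}\{\sigma\mid y_{\sigma|n}\le\tfrac12\}.$$
The right side is $F_\sigma$, so a countable dense subset of $\Sigma$ is $G_\delta$. This contradicts Baire's theorem. Hence the game has no Nash equilibrium.
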